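# Fast or smooth: the evaluation time of proper regression in metric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known that a Lipschitz function on a metric space of Assouad dimension $d$ can be learned at the rate $n^{-2/(2+d)}$ by a smooth regressor that evaluates in time $O(\log n)$. We ask whether such a regressor can be *proper*, i.e. have a Lipschitz constant no larger than that of its target. We consider real outputs, and queries accessed only through their distances to the sample. When $2^d\ge 3$ is an integer, the optimal evaluation time of a proper regressor with this rate is $\Theta(\log n+n^{(d-2)/(d+2)})$ in expectation and $\Theta(n^{d/(d+2)})$ in the worst case. Thus properness is free on average up to dimension two, and has a polynomial cost beyond. We also determine the optimal expected time when the Lipschitz constant may grow by a factor $1+\eta$. The upper bounds are attained without knowledge of $d$ or of the Lipschitz constant. On subsets of a Hilbert space, the same proper regressor evaluates in expected time $O(\log n)$ for every fixed $d$.

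## 1 Introduction

Kpotufe [1] showed that regression in a metric space can be fast, smooth and adaptive at once. With a suitable bandwidth, kernel regression over a net of the data has excess risk of order $n^{-2/(2+d)}$, where $d$ is the Assouad dimension, and evaluates in time $O(\log n)$ (see also [2]). This is the minimax rate for Lipschitz functions of $d$ variables [3]. The smoothness guarantee is qualitative: the regressor inherits the regularity of its kernel, but its slope is not compared with that of the target.

Applications to robustness and privacy depend on the slope itself (see e.g. [4, 5]). One would then like a *proper* regressor, one that is $\lambda$-Lipschitz when the target is. The usual approach fits Lipschitz values on the sample and extends them by McShane's formula [6, 7], whose direct evaluation scans all fitted points. Gottlieb, Kontorovich and Krauthgamer [8] evaluate a Lipschitz extension to additive precision $\alpha$ in time $\alpha^{-O(d)}\log n$. At the precision $\alpha\approx n^{-1/(2+d)}$ this is polynomial in $n$ for every $d$, and the computed function is only close to a Lipschitz one. A data structure for approximate extension between Euclidean spaces is given in [9]. These results do not say whether the time $O(\log n)$ of [1] is compatible with properness.

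We show that it is not in general, and we find the exact cost. The optimal evaluation times at risk $O(n^{-2/(2+d)})$ are as follows, for real outputs, access through distances only, and integer $2^d\geq 3$.

| Regressor | Expected time | Worst-case time |
|---|---|---|
| unconstrained (upper bound from [1]) | $\Theta(\log n)$ | $\Theta(\log n)$ |
| proper, $d\le 2$ | $\Theta(\log n)$ | $\Theta(n^{d/(d+2)})$ |
| proper, $d>2$ | $\Theta(n^{(d-2)/(d+2)})$ | $\Theta(n^{d/(d+2)})$ |

To see where the exponent comes from, let $\epsilon=n^{-1/(2+d)}$. About an $\epsilon^2$ fraction of the queries can be farther than $\epsilon$ from the sample. The risk bound allows a regressor to neglect them, but the Lipschitz condition does not. We construct spaces where each such query needs about $\epsilon^{-d}$ distance computations, for an average of $\epsilon^{2-d}$. Conversely, a random perturbation of McShane's formula leaves only $O(1)$ relevant terms, on average, near a typical query. This yields an exactly Lipschitz function with the matching evaluation time.

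The lower bound needs non-Euclidean distances. For data in a Hilbert space, of any ambient dimension, our proper regressor evaluates in expected time $O(\log n)$ for every fixed $d$.

Several ingredients come from earlier work. Hiding one slightly shorter distance is a familiar device in lower bounds for proximity search [10] and spanning trees [11]. Those problems ask for the short distance. A regressor need not find it to be accurate, and our construction makes properness force the search. Exponential random shifts come from graph decomposition [12, 13], and exchangeability of the query with the data was used for proximity search in [14]. The goal of being at least as smooth as the target appears in [15], and selecting the simplest fit compatible with the residuals appears in [16]. Finally, proper Lipschitz learning under the Gaussian measure is studied in [4], and lower bounds for local Lipschitz filters in [5, 17]. In those works the metric is known in advance.

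Section 2 describes the regressor and states the results. Sections 3 and 4 prove the upper bounds, and section 5 the lower bounds.

## 2 Detailed overview of results

The sample $(\mathbf X,\mathbf Y)=\{(X_i,Y_i)\}_1^n$ is i.i.d. The input $X$ has law $\mu$ on a metric space $(\mathcal X,\rho)$ of diameter at most $1$, and $Y\in[0,1]$. A *problem* consists of the space and the law of $(X,Y)$. The regression function $f(x)=\mathbb E[Y|X=x]$ is assumed Lipschitz, with smallest constant $\lambda=\mathrm{Lip}(f)$. The excess risk of $f_n$ is $\|f_n-f\|^2=\mathbb E_X|f_n(X)-f(X)|^2$.

**Assouad dimension:** As in [1], $\mathcal X$ has dimension at most $d$ if each ball is covered by at most $2^d$ balls of half the radius. Balls are closed, and $d\ge1$. A set is *$r$-separated* if its points are more than $r$ apart. By iterating the definition, an $r$-separated subset $A$ of a ball of radius $R$ satisfies

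$$|A|\le 1+(4R/r)^d,\qquad\text{and}\qquad |A|\le 2^{(j+1)d}\ \text{ if } R=2^jr,\ j=0,1,\dots \tag{1}$$

**Model of computation:** A regressor receives the labels and the distances between sample points. It may preprocess them at will and draw random bits, which are then fixed, so that $f_n$ is a function on $\mathcal X$. It learns about a query $x$ only through adaptively chosen calls to $\rho(x,X_i)$. Let $T(x)$ be the evaluation time. In lower bounds, $T(x)$ counts only these calls. In upper bounds it also counts arithmetic operations, comparisons and memory accesses, at unit cost. The *expected time* $\mathbb E\,T(X)$ averages over the sample, the random bits and an independent $X\sim\mu$.

**Notation:** The *slack* $\eta\in[0,1]$ is chosen by the user and may depend on $n$. We set

$$\epsilon\doteq n^{-1/(2+d)},\qquad \gamma\doteq\max\{\eta,\epsilon\},$$

and often use $n\epsilon^2=\epsilon^{-d}$. The letter $C$ denotes constants depending only on $d$.

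### 2.1 Algorithm overview

**Nets:** A *scale* is a number $2^{-i}$ with $0\le i\le\lceil\log_2 n\rceil$. Greedily build nested sets $\mathbf Q_1\subset\mathbf Q_{1/2}\subset\dots\subset\mathbf X$, one per scale, such that $\mathbf Q_r$ is $r$-separated and every sample point is within $r$ of $\mathbf Q_r$.

**Selecting the resolution:** For $r<1$ define $D(r)$ by $r^{-D(r)}=nr^2$. This is the dimension for which $r$ would be the right bandwidth. A scale $r\in[n^{-1/3},1/2]$ is *admissible* if

$$|\mathbf Q_s\cap B(z,2^js)|\le 2^{(j+1)D(r)}\quad\text{for all } z\in\mathbf X,\text{ scales } s,\text{ and integers } j\ge0. \tag{2}$$

Let $h$ be the smallest admissible scale, or $1/2$ if there is none. Put $\mathbf Q=\mathbf Q_h$ and $N=|\mathbf Q|$. For $q\in\mathbf Q$, let $r_q\ge h$ be the largest scale whose net contains $q$.

**Fitting the sample:** Partition the sample into cells according to the nearest point of $\mathbf Q$, breaking ties by a fixed order. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that averages within cells, and let $\|v\|_n^2=\frac1n\sum_i v_i^2$. Choose $g:\mathbf X\to[0,1]$ with the smallest Lipschitz constant $\hat\lambda$ subject to

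$$\|\Pi(\mathbf Y-g)\|_n^2\le\tau^2\doteq\frac{2N+\ln n}{n}. \tag{3}$$

This convex program is feasible, since averaging the labels at each distinct input makes the left side zero. If $\hat\lambda=0$, return the constant $g$. Otherwise set $G=g/\hat\lambda$, which is $1$-Lipschitz on $\mathbf X$.

**Regressor:** Draw independent shifts $\xi_q\in[0,h]$, $q\in\mathbf Q$, with density proportional to $n^{-t/h}$. Define

$$\psi_q(t)=\max\{(1+\eta/2)\,t,\ (1+\eta)\,t-8r_q\},\qquad \phi_q(x)=G(q)+\psi_q(\rho(x,q))-\xi_q,$$

$$F(x)=\min_{q\in\mathbf Q}\phi_q(x),\qquad f_n(x)=\hat\lambda F(x)\ \text{ clipped to }[0,1]. \tag{4}$$

Each $\phi_q$, and hence $F$, is $(1+\eta)$-Lipschitz on all of $\mathcal X$. For $\eta=0$ we have $\psi_q(t)=t$, and $F$ is McShane's formula with shifted values. For $\eta>0$, the bend in $\psi_q$ makes points of fine nets irrelevant to distant queries.

### 2.2 Computational and prediction performance

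**Theorem 1** (Upper bounds). *Let $\mathcal X$ have dimension at most $d$, let $\eta\in[0,1]$, and let $n\ge n_0(d)$. The regressor (4), which uses neither $d$ nor $\lambda$, satisfies the following.*

*(a) $\mathbb E\|f_n-f\|^2\le C(1+\lambda^2)\,\epsilon^2$, and $\mathrm{Lip}(f_n)\le(1+\eta)\lambda$ with probability at least $1-1/n$.*

*(b) It can be evaluated exactly, with*

$$\mathbb E\,T(X)\le C\left(\log n+\epsilon^2\gamma^{-d}\right),\qquad \sup_x T(x)\le C\left(\log n+\min\{\epsilon^{-d},\ \eta^{-d}\log(2/\eta)\}\right).$$

*(c) If $\eta=0$ and $\mathcal X$ is isometric to a subset of a Hilbert space, it can be evaluated exactly with $\mathbb E\,T(X)\le C\log n$.*

The lower bound allows noiseless labels, a known Lipschitz bound, and an additive violation of the Lipschitz condition.

**Theorem 2** (Lower bounds). *Let $2^d\ge3$ be an integer, $K\ge1$, $\eta\in[0,1]$ and $n\ge n_0(d,K)$. Suppose that, on every problem of dimension at most $d$ with $\lambda\le1$ and $Y=f(X)$, a regressor has $\mathbb E\|f_n-f\|^2\le K\epsilon^2$ and, with probability at least $9/10$,*

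$$|f_n(x)-f_n(x')|\le(1+\eta)\rho(x,x')+K\epsilon\quad\text{for all }x,x'\in\mathcal X. \tag{5}$$

*Then on some such problem*

$$\mathbb E\,T(X)\ge c\left(\log n+\epsilon^2\gamma^{-d}\right),$$

*and its worst-case time over these problems is at least $c(\log n+\gamma^{-d})$. Here $c>0$ depends only on $d$ and $K$.*

Setting $\eta=0$ gives the two proper rows of the table. The expected times match for every $\eta$. In particular, for $d>2$, expected time $O(\log n)$ is possible if and only if $\eta=\Omega((\epsilon^2/\log n)^{1/d})$. Because of the additive term in (5), Theorem 2 also covers predictors that are only uniformly $O(\epsilon)$-close to a $1$-Lipschitz function, which is the kind of approximation used in [8].

The outputs in [1] may be vectors. In that setting properness can be impossible, whatever the evaluation time.

**Proposition 1** (Vector outputs). *For every $n$ and every regressor with values in $\mathbb R^2$, there is a noiseless problem on five points, with $f$ being $1$-Lipschitz into the Euclidean plane, on which*

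$$\mathbb P\left(\mathrm{Lip}(f_n)\le1.001\ \text{ and }\ \|f_n-f\|^2\le10^{-8}\right)<1/2.$$

We note some limits of these results. For $\eta>\epsilon$, the two worst-case bounds may differ by a factor $\log(2/\eta)$. We have not optimized the dependence on $\lambda$ or the cost of preprocessing, and our data structure has size $O(n^2\log n)$.

## 3 Risk analysis

In sections 3 and 4, $n$ is larger than a constant depending on $d$.

**Lemma 1** (Resolution). *The scale $h$ is admissible, $h<2\epsilon$, and $1\le D(h)\le2d+2$. Moreover $|\mathbf Q_s|\le(2/s)^{D(h)}$ for every scale $s$, and $N\le C\epsilon^{-d}$.*

*Proof.* The function $D(r)=\log n/\log(1/r)-2$ is increasing, with $D(n^{-1/3})=1$ and $D(\epsilon)=d$. We may assume $\epsilon\le1/4$. By (1), the scale in $[\epsilon,2\epsilon)$ is admissible. Hence $h<2\epsilon\le\sqrt\epsilon$, and $D(h)\le D(\sqrt\epsilon)=2d+2$. Taking $2^js=1$ in (2) gives the bound on $|\mathbf Q_s|$. In particular $N\le2^{D(h)}nh^2\le C\epsilon^{-d}$. $\square$

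**Lemma 2** (Fit on the sample). *With probability at least $1-1/n$, we have $\hat\lambda\le\lambda$ and $\|f_n-f\|_n\le2\tau+5\lambda h$.*

*Proof.* Fix $\mathbf X$. Let $Z_q$ be the sum of $Y_i-f(X_i)$ over the cell of $q$, divided by the square root of the cell size. The $Z_q$ are independent, and $n\|\Pi(\mathbf Y-f)\|_n^2=\sum_qZ_q^2$. Hoeffding's inequality gives $\mathbb P(Z_q^2>t)\le2e^{-2t}$, so $\mathbb E\,e^{Z_q^2}\le3$. By Markov's inequality, $f$ violates (3) with probability at most $3^Ne^{-2N}/n\le1/n$.

Suppose $f$ satisfies (3). Then $\hat\lambda\le\lambda$ and $\|\Pi(g-f)\|_n\le2\tau$. On the cell of $q$, the function $g-f$ is within $2\lambda h$ of its value at $q$. Since $\Pi$ gives the best approximation that is constant on cells, $\|g-f\|_n\le2\tau+2\lambda h$.

If $\hat\lambda=0$ we are done. Otherwise, for all $z\in\mathbf X$ and $q\in\mathbf Q$,

$$\phi_q(z)\ge G(z)+\tfrac\eta2\rho(z,q)-h,\qquad F(z)\le G(z)+3h. \tag{6}$$

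The first inequality holds because $G$ is $1$-Lipschitz. For the second, take $q$ within $h$ of $z$ and use $\psi_q(t)\le2t$. Both hold for every sample. Thus $|F-G|\le3h$ on $\mathbf X$, and so $|f_n-g|\le3\hat\lambda h\le 3\lambda h$ there. $\square$

*Proof of Theorem 1(a).* On the event of Lemma 2, $\mathrm{Lip}(f_n)\le(1+\eta)\lambda$, so $u=f_n-f$ is $3\lambda$-Lipschitz. Also $|u|\le1$.

Fix, independently of the data, a Borel partition of $\mathcal X$ into at most $C\epsilon^{-d}$ sets $A$ of diameter at most $\epsilon$. With $\mu_n$ the empirical measure, let

$$H^2=\sum_A\left(\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\right)^2.$$

Each term with $\mu(A)>0$ is at most $(\mu_n(A)-\mu(A))^2/\mu(A)$, and the others vanish almost surely. Hence $\mathbb E H^2\le C\epsilon^{-d}/n=C\epsilon^2$.

Let $\bar u$ equal, on each $A$, the value of $u$ at one point of $A$. Then $|u-\bar u|\le3\lambda\epsilon$, and the Euclidean triangle inequality gives $\|\bar u\|\le\|\bar u\|_n+H$. Therefore

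$$\|f_n-f\|\le2\tau+5\lambda h+6\lambda\epsilon+H.$$

By Lemma 1, $\tau\le C\epsilon$ and $h<2\epsilon$. Square and take expectations. The complementary event contributes at most $1/n\le\epsilon^2$. $\square$

## 4 Fast evaluation

We assume $\hat\lambda>0$, since a constant is evaluated at no cost. We'll first locate the query relative to the sample, and then minimize over a precomputed list.

### 4.1 Locating the query

Let $\delta_0$ be the largest scale that is at most $h/\ln n$. For large $n$, $\delta_0/4$ is also a scale.

We descend the nets in the manner of [18, 1]. The *parent* of $q\in\mathbf Q_r$ is a nearest point of $\mathbf Q_{2r}$. Let $\mathbf Z_r=\mathbf Q_r\cap B(x,2r)$, so that $\mathbf Z_1=\mathbf Q_1$ is a single point. The parent of a point of $\mathbf Z_r$ is within $4r$ of $x$, so it lies in $\mathbf Z_{2r}$. By (1), $|\mathbf Z_{2r}|\le4^d$, and each point has at most $4^d$ children in $\mathbf Q_r$. Thus $\mathbf Z_r$ is obtained from $\mathbf Z_{2r}$ in time $C$.

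Let $\delta$ be the smallest scale $r\ge\delta_0$ with $\mathbf Z_r\neq\emptyset$, and let $z$ be the first point of $\mathbf Z_\delta$. We call $(z,\delta)$ the *anchor* of $x$. It is found in time $C\log n$, does not depend on the shifts, and satisfies

$$\rho(x,z)\le2\delta,\qquad\text{and}\qquad \rho(x,\mathbf X)>\delta/2\ \text{ whenever }\delta>\delta_0. \tag{7}$$

Indeed, if $\delta>\delta_0$ then $\mathbf Z_{\delta/2}$ is empty, so $\rho(x,\mathbf Q_{\delta/2})>\delta$.

**Lemma 3** (Coarse anchors are rare). *Let $(z,\delta)$ be the anchor of $X\sim\mu$. For every scale $r<1$ and every $k\in\{2^j:j\in\mathbb Z\}$,*

$$\mathbb P(h=r,\ \delta=kr>\delta_0)\le Cr^2k^{-D(r)}.$$

*Proof.* We may assume that the event is nonempty, so that $kr\le1$ and $1\le D(r)\le2d+2$. Put $s=kr/2$ and $M=(4/s)^{D(r)}\ge1$.

Among the $n+1$ draws $X_1,\dots,X_n,X$, call a draw *marked* if it is more than $s$ away from all the others, and the others contain no $s$-separated set of size above $M$. The marked draws are $s$-separated. Applying the definition to any one of them shows that there are at most $M+1$.

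On our event $X$ is marked. This follows from (7) and Lemma 1, because an $s$-separated subset of $\mathbf X$ has at most $|\mathbf Q_{s/2}|\le M$ points. By exchangeability, the probability is at most

$$\frac{M+1}{n+1}\le \frac{2M}{n}=2\cdot8^{D(r)}r^2k^{-D(r)}.\qquad\square$$

Put $\kappa=1/(8(2+d))$. Note that $\delta>\delta_0$ implies $\delta/h>1/\ln n$. Summing Lemma 3 over the possible values of $h$, which all satisfy the bounds of Lemma 1, we get

$$\mathbb P(\delta>\delta_0)\le C\epsilon^2(\ln n)^{2d+2},\qquad \mathbb P(\delta=kh>\delta_0)\le C\epsilon^2/k\ \text{ for }k\ge\kappa. \tag{8}$$

### 4.2 Data structure

For each $z\in\mathbf X$ and each scale $\delta\ge\delta_0$, we store the list

$$\mathbf L(z,\delta)=\left\{q\in\mathbf Q:\ \phi_q(z)\le F(z)+8\delta\ \text{ and }\ \eta\,(\rho(z,q)+\delta)\le224\,r_q\right\}.$$

**Lemma 4** (Correctness). *If $x$ has anchor $(z,\delta)$ and $\phi_q(x)=F(x)$, then $q\in\mathbf L(z,\delta)$.*

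*Proof.* Both $\phi_q$ and $F$ are $2$-Lipschitz, so the first condition follows from (7).

For the second, write $t=\rho(x,q)$ and $r=r_q$. We claim that $\eta t<32r$. Otherwise $r<1$, and $q$ has a parent $p\in\mathbf Q_{2r}\subset\mathbf Q$, with $\rho(p,q)\le2r\le r_p$. Both branches of $\psi_p(t)$ are then at most $(1+\eta)t-16r$. Hence

$$\phi_p(x)\le G(q)+2r+\psi_p(t)+4r\le G(q)+(1+\eta)t-10r.$$

On the other hand $\xi_q\le h\le r$, so $\phi_q(x)\ge G(q)+(1+\eta)t-9r$. This contradicts the minimality of $\phi_q(x)$ and proves the claim.

Now $\rho(z,q)+\delta\le t+3\delta$. If $\delta>\delta_0$, this is at most $7t$ by (7). If $\delta=\delta_0$, it is at most $t+3r$. In both cases the second condition follows. $\square$

We bound the size of the lists in two ways. The first is a version, for truncated shifts, of the counting argument for exponential shifts in [12, 13].

**Lemma 5** (Few near-minimizers). *Fix the sample, a point $y\in\mathcal X$, and $w\ge0$. Then*

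$$\mathbb E_\xi\left|\{q\in\mathbf Q:\phi_q(y)\le F(y)+w\}\right|\le3n^{w/h}.$$

*Proof.* Let $S(t)=\mathbb P(\xi_q>t)$, and let $\bar t$ denote $t$ clipped to $[0,h]$. We have $S(t)+\frac1{n-1}=\frac{n^{1-\bar t/h}}{n-1}$. Hence, for all $t$,

$$S(t-w)\le n^{w/h}\left(S(t)+\frac1{n-1}\right).$$

Condition on all shifts but $\xi_q$. There is a threshold $t$ such that $q$ is the unique minimizer at $y$ exactly when $\xi_q>t$, and $\phi_q(y)\le F(y)+w$ exactly when $\xi_q\ge t-w$. Therefore

$$\mathbb P\left(\phi_q(y)\le F(y)+w\right)\le n^{w/h}\left(\mathbb P(q\text{ is the unique minimizer})+\frac1{n-1}\right).$$

Sum over $q$ and use $1+N/(n-1)\le3$. $\square$

**Lemma 6** (Effect of the slack). *If $\eta>0$, then for all values of the shifts,*

$$|\mathbf L(z,\delta)|\le C\left(\log n+\eta^{-d}\log\left(2+\min\{\delta/h,\,1/\eta\}\right)\right).$$

*Proof.* Consider $q\in\mathbf L(z,\delta)$ with $r_q=r$. The first condition defining the list, together with (6), gives $\eta\rho(z,q)\le16(h+\delta)$. Combining this with the second condition,

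$$\rho(z,q)\le224\min\{r,h+\delta\}/\eta,\qquad r\ge\max\{h,\ \eta\delta/224\}.$$

Such points are $r$-separated, so by (1) there are at most $1+C\eta^{-d}\min\{1,(h+\delta)/r\}^d$ of them.

Now sum over $r$. The leading ones contribute $C\log n$. The scales above $h+\delta$ give a geometric series with sum at most $C\eta^{-d}$. At most $1+\log_2(1+\min\{\delta/h,224/\eta\})$ scales remain, each contributing at most $C\eta^{-d}$. $\square$

### 4.3 Evaluation in a general metric

*Proof of Theorem 1(b).* Given $x$, find its anchor and minimize $\phi_q(x)$ over $\mathbf L=\mathbf L(z,\delta)$. By Lemma 4 this computes $F(x)$, in time $C(\log n+|\mathbf L|)$. The worst-case bound follows from $|\mathbf L|\le N$ and Lemmas 1 and 6.

For the expected time we split according to $\delta$. Since the anchor does not depend on the shifts, Lemma 5 gives $\mathbb E_\xi|\mathbf L|\le3n^{8\delta/h}$.

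*Case $\delta=\delta_0$.* Here $\mathbb E_\xi|\mathbf L|\le3e^8$.

*Case $\delta_0<\delta\le\kappa h$.* Here $\mathbb E_\xi|\mathbf L|\le3n^{8\kappa}=3/\epsilon$. By (8), the contribution to $\mathbb E|\mathbf L|$ is at most $C\epsilon(\ln n)^{2d+2}\le C$.

*Case $\delta=kh>\delta_0$ with $k>\kappa$.* Here $|\mathbf L|\le C(\log n+\gamma^{-d}\log(2+k))$, by Lemma 1 if $\eta\le\epsilon$ and by Lemma 6 otherwise. By (8), the contribution is at most

$$\sum_{k=2^j>\kappa}\frac{C\epsilon^2}{k}\left(\log n+\gamma^{-d}\log(2+k)\right)\le C\epsilon^2\left(\log n+\gamma^{-d}\right).\qquad\square$$

### 4.4 Evaluation in a Hilbert space

With Euclidean distances, one call predicts many others to high accuracy. Fix $x$ and $z$, and write $U_q=\rho(x,q)-\rho(z,q)$.

**Lemma 7** (Predicting distances). *In a Hilbert space, $|U_q-U_p|\,\rho(z,q)\le4\rho(x,z)\rho(p,q)$ for all $p,q$.*

*Proof.* Let $V_q=\rho(x,q)+\rho(z,q)$. Expanding the squares gives $U_qV_q-U_pV_p=2\langle x-z,p-q\rangle$. Hence

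$$(U_q-U_p)V_q=2\langle x-z,p-q\rangle+U_p(V_p-V_q).$$

Conclude with Cauchy–Schwarz and the bounds $|U_p|\le\rho(x,z)$, $|V_p-V_q|\le2\rho(p,q)$ and $V_q\ge\rho(z,q)$. $\square$

*Proof of Theorem 1(c).* Anchors with $\delta=\delta_0$ are handled as before. For each anchor $(z,\delta)$ with $\delta>\delta_0$, set $\theta=\delta_0/\delta$ and precompute the following groups.

*Groups.* Assign to each $q\in\mathbf Q$ a *leader* $q^*$. At most one $q$ has $\rho(z,q)\le h/2$, and it is its own leader. For any other $q$, let $t$ be the power of two with $t<\rho(z,q)\le2t$, and let $q^*$ be a nearest point of $\mathbf Q_{\max\{\theta t,h\}}$. Then $\rho(q,q^*)\le\theta t$ and $q^*\in B(z,4t)$. Group the points by leader, and sort each group by $\phi_q(z)$.

By (2), each value of $t$ gives at most $(8/\theta)^{D(h)}$ leaders. There are at most $C\log n$ values of $t$, and $\delta_0>h/(2\ln n)$. So the number of groups is at most

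$$C(\ln n)^{2d+3}(\delta/h)^{D(h)}. \tag{9}$$

*Procedure.* Given $x$ with this anchor, compute its distance to every leader. Since $\eta=0$, we have $\phi_q(x)=\phi_q(z)+U_q$. By Lemma 7 and (7), the estimate $e_q=\phi_q(z)+U_{q^*}$ satisfies

$$|e_q-\phi_q(x)|\le8\delta\theta=8\delta_0.$$

Find $e=\min_qe_q$ from the first entries of the groups. Scan each group for as long as $e_q\le e+16\delta_0$, and compute $\phi_q(x)$ exactly for these entries. Every true minimizer is among them, so we obtain $F(x)$.

*Runtime.* Each of these entries has $\phi_q(x)\le F(x)+32\delta_0$, so by Lemma 5 their expected number is at most $3e^{32}$. The remaining work is $C\log n$ plus a constant per group. Multiply (9) by the bound of Lemma 3. The factors $k^{\pm D(r)}$ cancel. Summing over the scales $r<2\epsilon$ and the $C\log n$ values of $k$ bounds the expected number of groups by $C\epsilon^2(\ln n)^{2d+4}\le C$. $\square$

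## 5 Lower bounds

In this section $c$ denotes positive constants depending only on $d$ and $K$.

### 5.1 The hard spaces

Assume $\eta\le1/16$, and let $\Lambda=2^d\ge3$. For large $n$ there is an integer $\ell\ge0$ with

$$s\doteq2^{-\ell-2}\in[40K\epsilon,\ 80K\epsilon).$$

Let $b\ge0$ be the largest integer with $b\le\ell$ and $16\eta2^b\le1$. Put $a=\ell-b$, $R=2^{-a-1}$, $m=\Lambda^b$ and $M=\Lambda^\ell=(4s)^{-d}$. Since $2^b\ge\min\{2^\ell,1/(32\eta)\}$, we have

$$s=R\,2^{-b-1}\le R/2,\qquad \eta R\le s/8,\qquad m\ge c\gamma^{-d},\qquad c\epsilon^2\le M/n\le1. \tag{10}$$

**Points:** The points are the triples $(w,\sigma,v)$, where $\sigma\in\{-1,0,1\}$ and $w,v$ are words of lengths $a,b$ over $\Lambda$ letters. Fixing $w$ gives a *block*, and fixing $(w,\sigma)$ gives a *cluster* of $m$ points. The $M$ points with $\sigma=0$ are *middle points*, and the other $2M$ are *side points*.

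Each middle point $x$ has a *partner* $\pi(x)$, which is one of the $2m$ side points of its block. Let $\sigma(x)=\pm1$ be the side of the partner. Every choice of the map $\pi$ defines a problem.

**Distances:** Let $j(\cdot,\cdot)$ be the length of the longest common prefix of two words. Distinct points are at the following distances.

| Pair | Distance |
|---|---|
| different blocks $w,w'$ | $2^{-j(w,w')}\ge 4R$ |
| same cluster, words $v,v'$ | $R\,2^{-2-j(v,v')}\in[s,R/4]$ |
| same block, opposite sides | $2R-s$ |
| a middle point and its partner | $R-s$ |
| a middle point and another side point of its block | $R$ |

**Distribution:** Each middle point has mass $1/(2n)$. The remaining mass, which is at least $1/2$, is uniform on the side points. Set $Y=f(X)$, where

$$f=\tfrac12+\sigma\,(R-s/2)\ \text{ on side }\sigma,\qquad f(x)=\tfrac12+\sigma(x)\,s/2\ \text{ at a middle point }x.$$

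**Lemma 8** (Geometry). *For every $\pi$, this is a metric space of diameter at most $1$ and dimension at most $d$, and $f$ is $1$-Lipschitz with values in $[0,1]$.*

*Proof. Triangle inequality.* The distances between blocks form an ultrametric and exceed the diameter of a block. Each cluster is an ultrametric too. This leaves two kinds of triangles inside a block.

If exactly two vertices share a cluster, their distance is in $[s,R/4]$. The other two distances are at least $R/2$ and differ by at most $s$. If the vertices are in three different clusters, the longest distance is $2R-s$. The other two sum to at least $2R-s$, because the middle point has only one partner.

*Dimension.* It suffices to split a ball of radius $t$ into at most $\Lambda$ sets of diameter at most $t/2$.

If $t<R-s$, the ball consists of the points of one cluster whose word $v$ extends some prefix. Unless it is a single point, split it by the next letter. If $R-s\le t<4R$, the ball lies in a block, whose three clusters have diameter at most $R/4\le t/2$. If $t\ge4R$, the ball consists of the blocks whose word $w$ extends some prefix. Each block has diameter at most $2R\le t/2$. If there are several, split by the next letter.

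*The function.* Since $R\le1/2$, the diameter is at most $1$ and $f\in[0,1]$. Values of $f$ differ by at most $s$ within a cluster, and by at most $2R-s$ overall. The value at a middle point $x$ differs by $R-s$ from that on side $\sigma(x)$, and by $R$ from that on the other side. In each case this is at most the distance. $\square$

### 5.2 The cost of finding a partner

A proper regressor is accurate at most side points. This forces its value at a middle point to lean towards the partner's side, which it can only learn by finding the partner.

**Lemma 9** (Slow queries). *Under the assumptions of Theorem 2, if $\eta\le1/16$, there is a map $\pi$ for which*

$$\mathbb P\left(T(X)>m/10\right)\ge\frac{M}{20n}.$$

*Proof.* Choose the partners independently and uniformly. Let $x$ be a uniform middle point, independent of everything else. Let $\mathcal U$ be the event $x\notin\mathbf X$, so that $\mathbb P(\mathcal U)=(1-\frac1{2n})^n\ge1/2$.

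Let $\mathcal F$ be generated by $x$, the sample inputs, the random bits, and all partners except $\pi(x)$. Since $\mu$ does not depend on $\pi$, the partner $\pi(x)$ is still uniform given $\mathcal F$. On $\mathcal U$, it affects neither the training data nor any distance from a side point to the sample. So on $\mathcal U$, the trained regressor and its values at all side points are determined by $\mathcal F$.

Let $\mathcal A$ be the event that $\sigma(x)(f_n(x)-\frac12)>0$.

*Properness makes $\mathcal A$ likely.* Call a side point *bad* if $|f_n-f|\ge s/4$ there. On $\mathcal U$, given $\mathcal F$, the probability that $\pi(x)$ is bad is the fraction of bad side points in the block of $x$. This block is uniform and independent of $f_n$, and the side points carry at least half the mass. Markov's inequality therefore gives

$$\mathbb P(\mathcal U,\ \pi(x)\text{ is bad})\le2\cdot\frac{16K\epsilon^2}{s^2}\le\frac1{50}.$$

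If $\pi(x)$ is not bad and (5) holds, then by (10),

$$\sigma(x)\left(f_n(x)-\tfrac12\right)\ge\left(R-\tfrac s2\right)-\tfrac s4-(1+\eta)(R-s)-K\epsilon\ge\tfrac s4-\tfrac s8-\tfrac s{40}>0.$$

Hence

$$\mathbb P(\mathcal U\cap\mathcal A)\ge\mathbb P(\mathcal U)-\tfrac1{10}-\tfrac1{50}. \tag{11}$$

*A fast evaluation can only guess.* Condition on $\mathcal F$, on the event $\mathcal U$. Run the evaluation at $x$ for at most $m/10$ calls, answering $R$ for every side point of its block and answering other calls truthfully. This fictitious run is determined by $\mathcal F$.

It calls $\pi(x)$ with probability at most $(m/10)/(2m)=1/20$. Otherwise it coincides with the true run up to the same number of calls. If the fictitious run returns a value, that value is on side $\sigma(x)$ of $1/2$ with probability at most $1/2$. Hence

$$\mathbb P\left(\mathcal U\cap\mathcal A,\ T(x)\le m/10\right)\le\left(\tfrac12+\tfrac1{20}\right)\mathbb P(\mathcal U). \tag{12}$$

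Subtracting (12) from (11),

$$\mathbb P(T(x)>m/10)\ge0.45\,\mathbb P(\mathcal U)-0.12>1/10.$$

The middle points have total mass $M/(2n)$. So the claim holds on average over $\pi$, and therefore for some $\pi$. $\square$

The logarithmic term comes from the usual search argument in a tree metric (compare [10]). It needs no smoothness.

**Lemma 10** (Locating the query). *There is a noiseless problem with $\lambda\le1$, on a subset of a Hilbert space of Assouad dimension $1$, on which every regressor satisfies*

$$\mathbb E\|f_n-f\|^2\ge16^{-\mathbb E\,T(X)}/12.$$

*Proof.* Take the infinite binary sequences with the uniform measure, $\rho(v,v')=2^{-j(v,v')}$ and $f(v)=\sum_{i\ge1}v_i2^{-i}$. The space embeds isometrically by $v\mapsto\sqrt{3/2}\sum_i2^{-i}e_{v_1\dots v_i}$, with the $e$'s orthonormal.

Reveal the bits of $X$ in order, as needed. To answer a call to $\rho(X,X_i)$, continue until the revealed prefix disagrees with $X_i$. Each call reveals at most two new bits in conditional expectation, so the total number $J$ satisfies $\mathbb EJ\le2\,\mathbb E\,T(X)$. Given what was revealed, $f(X)$ is uniform on an interval of length $2^{-J}$. The risk is thus at least $\mathbb E\,4^{-J}/12$, and Jensen's inequality concludes. $\square$

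*Proof of Theorem 2.* By Lemma 10 and the risk assumption, $\mathbb E\,T(X)\ge c\log n$ on one problem. This suffices when $\eta>1/16$. Otherwise, Lemmas 8 and 9 and (10) give a problem on which $T(X)>c\gamma^{-d}$ with probability at least $c\epsilon^2$. For each of the two bounds, take the harder of the two problems. $\square$

Lemma 10 also gives the lower bound in the first row of the table in section 1, and shows that Theorem 1(c) is optimal.

### 5.3 Vector outputs

*Proof of Proposition 1.* For convenience we double all distances and outputs. The points are $a_1,a_2,a_3,x,y$. In problem $i\in\{1,2,3\}$, the $a_j$ are at mutual distance $2$, and

$$\rho(x,a_j)=1.4\ \text{ for all }j,\qquad\rho(x,y)=0.4,\qquad\rho(y,a_i)=1.8,\qquad\rho(y,a_j)=1\ \text{ for }j\ne i.$$

These distances satisfy the triangle inequality. Let the $f(a_j)$ be the vertices of a fixed equilateral triangle of side $2$, and let $o_i$ be the midpoint of the side opposite $f(a_i)$. Put $f(y)=o_i$, and place $f(x)$ at distance $0.4$ from $o_i$ in the direction of $f(a_i)$. Then $f$ is $1$-Lipschitz, since $\sqrt3\le1.8$ and $\sqrt{1+0.4^2}\le1.4$. Give $x$ and $y$ mass $1/(100n)$ each, and divide the rest equally.

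Suppose the event of the proposition holds in problem $i$. Then $f_n$ errs by less than $0.001$ at each $a_j$, so $f_n(y)$ is within $1.002$ of both vertices $f(a_j)$, $j\ne i$. By the parallelogram law, $\|f_n(y)-o_i\|\le\sqrt{1.002^2-1}<0.07$. Hence $\|f_n(x)-o_i\|<1/2$.

Now use the same sample inputs and random bits in the three problems. With probability at least $0.98$, neither $x$ nor $y$ is sampled, and then $f_n(x)$ is the same in all three. The $o_i$ are at mutual distance $1$, so the event holds in at most one of them. In some problem its probability is therefore at most $1/3+0.02<1/2$. $\square$
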